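# A Short Proof of Asymptotic Efficiency of Spline Smoothing in the Wicksell Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Golubev and Enikeeva found the exact constant in the locally asymptotically minimax $\mathbf L_2$ risk for the distribution function in the Wicksell problem, and showed that a ratio of two smoothing splines attains it. We give a short proof of both assertions for every integer Sobolev smoothness $\beta\ge2$, under their moment condition. The lower bound uses only the scalar van Trees inequality, and no information matrix is inverted. Their upper bound was also stated for $\beta=1$. We show that the normalized minimax risk is infinite in that case, and prove the upper bound under an additional restriction, which holds for uniformly bounded densities.

## 1. INTRODUCTION

Balls of random size are scattered in an opaque body, and one sees only the circles that they leave on a plane cut. The Wicksell problem [1] is to recover the law of the balls from these circles. Let $F$, with $F(0)=0$, be the distribution function of the squared radius of a ball, let $f$ be its density, and put $S=1-F$. The squared radii $X_1,\dots,X_n$ of the circles are independent, with the *section density*

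$$g=\frac{Af}{2m},\qquad\text{where}\quad Au(y)=\int_0^\infty\frac{u(y+s)}{\sqrt s}\,ds,\quad m=\int_0^\infty\sqrt y\,dF(y).\tag{1}$$

For integrable $u$, Fubini's theorem gives $A^2u(y)=\pi\int_y^\infty u$. Hence $A$ is injective, and

$$V:=Ag=vS,\qquad v:=V(0)=\frac{\pi}{2m}.\tag{2}$$

For estimation of $F$ at a point, the rate $\sqrt{\log n/n}$ was studied in [2] and the efficiency constant was found in [3]. Efficiency of an isotonic estimator is proved in [4]. The integrated risk

$$R^n(\widetilde F,F)=\mathbf E\|\widetilde F-F\|^2$$

was treated by Golubev and Enikeeva [5], who also considered a related white noise problem [6]. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\mathbf L_2(0,\infty)$.

We work in the setting of [5]. For an integer $\beta\ge1$, let $H^\beta$ be the Sobolev space on $(0,\infty)$ with norm $\|z\|_{H^\beta}=\|z\|+\|z^{(\beta)}\|$. We use the standard inequalities [7]

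$$\|z^{(j)}\|+\|z^{(j)}\|_\infty\le C\|z\|_{H^\beta},\qquad 0\le j<\beta.\tag{3}$$

Fix $M>0$ and a distribution function $F_0$ with $1-F_0\in H^\beta$. For $0<\varepsilon\le1$, put

$$U_\varepsilon=\Big\{F:\ \|F-F_0\|_{H^\beta}\le\varepsilon,\ \int_0^\infty y^{3/2+\varepsilon}dF(y)\le M\Big\}.\tag{4}$$

We assume throughout that, for all small $\varepsilon$, some member of $U_\varepsilon$ satisfies the first inequality strictly, and we consider only such $\varepsilon$. This holds, for example, if $F_0$ itself satisfies the moment condition. An assumption of this kind is implicit in [5], since $U_\varepsilon$ could otherwise be empty. The locally minimax risk is

$$r(F_0)=\lim_{\varepsilon\to0}\lim_{n\to\infty}r_n(\varepsilon),\qquad r_n(\varepsilon)=\frac n{\log n}\inf_{\widetilde F}\sup_{F\in U_\varepsilon}R^n(\widetilde F,F).$$

Let $q_x(y)=(x-y)^{-1/2}\mathbf 1\{y<x\}$. Then $V_n=n^{-1}\sum_i q_{X_i}$ is unbiased for $V$. It is smoothed by the spline

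$$\widehat V_\mu=\arg\min_{z\in H^\beta}\big\{\|z\|^2-2\langle V_n,z\rangle+\mu\|z^{(\beta)}\|^2\big\}.\tag{5}$$

This is penalized least squares with the infinite constant $\|V_n\|^2$ left out. In this notation the estimator of [5] is

$$\widehat F=1-\left[\frac{\widehat V_{\mu_1}}{|\widehat V_{\mu_2}(0)|+\sqrt\pi/n}\right]_0^1,\qquad \mu_1\asymp n^{-1},\quad\mu_2\asymp n^{-2\beta/(2\beta-1)},\tag{6}$$

where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$.

## 2. MAIN RESULTS

Put

$$\sigma_\beta^2(F)=\frac{4m^2}{\pi^2}\left(\frac1{2\beta}+\frac{g(0)\|S\|^2}{2\beta-1}\right),$$

and note that $4m^2/\pi^2=v^{-2}$.

**Theorem 1.** *Let $\beta\ge1$. Let $\mathcal U\subset U_\varepsilon$ be a set on which the section densities are uniformly bounded and equicontinuous at the origin. Then, uniformly in $F\in\mathcal U$,*

$$\frac n{\log n}R^n(\widehat F,F)\le\sigma_\beta^2(F)+o(1),\qquad n\to\infty.$$

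*For $\beta\ge2$ one may take $\mathcal U=U_\varepsilon$. For $\beta=1$ one may take $\mathcal U=\{F\in U_\varepsilon:\ f\le L\}$ with any constant $L$.*

**Theorem 2.** *Let $\beta\ge2$. Then*

$$\lim_{n\to\infty}r_n(\varepsilon)=\lim_{n\to\infty}\frac n{\log n}\sup_{F\in U_\varepsilon}R^n(\widehat F,F)=\sup_{F\in U_\varepsilon}\sigma_\beta^2(F),$$

*and the right-hand side tends to $\sigma_\beta^2(F_0)$ as $\varepsilon\to0$. In particular, $r(F_0)=\sigma_\beta^2(F_0)$, and $\widehat F$ is locally asymptotically minimax.*

For $\beta\ge2$ this contains Theorems 1 and 2 of [5], and it also identifies the limit for fixed $\varepsilon$. The case $\beta=1$ is included in [5, Theorem 1 and Remark 1], but it cannot be retained as stated there.

**Theorem 3.** *Let $\beta=1$. Then $r_n(\varepsilon)\to\infty$ as $n\to\infty$.*

*Remark 1.* Thus those two assertions fail for $\beta=1$ whenever $\sigma_1^2(F_0)<\infty$, for instance for an exponential law. The reason is that $g(0)$ is unbounded on an $H^1$ neighborhood. If $F_0$ has density at most $L$, then Theorem 1 and Lemma 2 below restore the upper bound $\sigma_1^2(F_0)$ on the subclass $f\le L$. We do not claim that it is optimal on this subclass.

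The only earlier proof of the $\mathbf L_2$ result known to us is that of [5]. It perturbs $F$, expands the resulting Fisher information matrices, divides the frequencies into blocks, and studies traces of inverses of perturbed Toeplitz-type matrices. From that proof and from [3] we keep the use of the van Trees inequality and of two kinds of perturbation, one concentrated near the origin and one oscillating. The simplification comes from three changes.

1. We perturb the observed density $g$, so the Fisher information is explicit.
2. We bound the error in each Fourier coefficient of $F$ by varying one parameter. Low frequencies give the term with $g(0)$, and high frequencies give the term $1/(2\beta)$. The two add by Bessel's inequality.
3. We estimate the spline directly from (5). No bounds on its two-variable Green function are needed.

The tools themselves are standard. For the van Trees inequality and its coordinatewise use see [8, 9], and for the Hilbert space treatment of splines see [10]. Lemma 1 is the usual estimate behind Marchaud's form of a fractional derivative [11].

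## 3. PROOF OF THEOREM 1

We begin with an inequality that serves in both halves of the proof.

**Lemma 1.** *Let $u$ be absolutely continuous on $[0,\infty)$, with $u'$ bounded and integrable. Then*

$$\|Au'\|^2\le16\|u\|\,\|u'\|,\qquad\|Au'\|_\infty^2\le16\|u\|_\infty\|u'\|_\infty.$$

**Proof.** For any $t>0$, integration by parts gives

$$Au'(y)=\int_0^t\frac{u'(y+s)}{\sqrt s}\,ds-\frac{u(y+t)}{\sqrt t}+\frac12\int_t^\infty\frac{u(y+s)}{s^{3/2}}\,ds.$$

Hence $\|Au'\|\le2\sqrt t\,\|u'\|+2\|u\|/\sqrt t$, and likewise for the supremum norm. Minimize over $t$. △

**Lemma 2.** *(a) On $U_\varepsilon$, the quantities $m$, $1/m$, $\|S\|_{H^\beta}$ and $\mathbf EX_1$ are bounded.*

*(b) If $f\le L$, then $2mg\le4\sqrt L$ and $2m|g(x+t)-g(x)|\le6L\sqrt t$ for $x,t\ge0$.*

*(c) The functional $\sigma_\beta^2$ is continuous, for the $H^\beta$ distance, on the set of $F$ with $S\in H^\beta$, $f\le L$, and $S(y)\le My^{-3/2}$ for $y\ge1$.*

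**Proof.** (a) By (4), $\|S\|_{H^\beta}$, $m$ and $\int y^{3/2}dF$ are bounded. Since $F(y)\le\|f\|\sqrt y\le C\sqrt y$, the mean $m$ is bounded away from zero. By (1), $\mathbf EX_1=\frac2{3m}\int y^{3/2}dF$.

(b) Apply Lemma 1 to $u=S$ and to $u=S(\cdot+t)-S$.

(c) Convergence in $H^\beta$ implies uniform convergence, by (3). So $m=\frac12\int S(y)y^{-1/2}dy$ is continuous by dominated convergence, and $2mg(0)=-AS'(0)$ is continuous by Lemma 1. △

For $\beta\ge2$, inequality (3) bounds $f$ uniformly on $U_\varepsilon$. Therefore (a) and (b) justify both choices of $\mathcal U$ in Theorem 1.

We turn to the spline. Write $\mu=h^{2\beta}$ with $0<h<1$, and give $H^\beta$ the inner product and norm

$$(z,z_1)_h=\langle z,z_1\rangle+h^{2\beta}\langle z^{(\beta)},z_1^{(\beta)}\rangle,\qquad|z|_h^2=(z,z)_h.$$

Applying (3) to $z(h\,\cdot)$ gives

$$\|z\|_\infty\le Ch^{-1/2}|z|_h.\tag{7}$$

For $q\in\mathbf L_1+\mathbf L_2$, the Riesz theorem therefore defines $T_hq\in H^\beta$ by

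$$(T_hq,z)_h=\langle q,z\rangle\qquad\text{for all }z\in H^\beta.$$

The minimizer in (5) is $\widehat V_\mu=n^{-1}\sum_iT_hq_{X_i}$, and its mean is $T_hV$. The definition and (7) also give

$$|T_hq|_h\le\|q\|,\qquad|T_hq|_h\le Ch^{-1/2}\|q\|_{\mathbf L_1},\qquad\langle T_hq,z\rangle=(T_hq,T_hz)_h=\langle q,T_hz\rangle.\tag{8}$$

**Lemma 3.** *For $z\in H^\beta$ and $x>0$, we have*

$$\|T_hz-z\|\le h^\beta\|z^{(\beta)}\|,\qquad\|T_hz-z\|_\infty\le Ch^{\beta-1/2}\|z^{(\beta)}\|,\tag{9}$$

$$\|T_hq_x\|\le\sqrt{\log(1/h)}+C(1+x^{1/4}),\tag{10}$$

$$[T_hq_x(0)]^2\le\frac1{x+h}+\frac{Ch}{(x+h)^2}.\tag{11}$$

**Proof.** For $d=z-T_hz$ we have $|d|_h^2=h^{2\beta}\langle z^{(\beta)},d^{(\beta)}\rangle\le h^\beta\|z^{(\beta)}\|\,|d|_h$. Together with (7), this proves (9).

Cut $q_x$ at $y=x-h$. The left part has squared $\mathbf L_2$ norm $\max\{0,\log(x/h)\}\le\log(1/h)+\sqrt x$. The right part has $\mathbf L_1$ norm at most $2\sqrt h$. Thus (10) follows from (8).

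To prove (11), let $K\in H^\beta$ represent evaluation at the origin for $h=1$, so that $(K,z)_1=z(0)$. By scaling, $h^{-1}K(\cdot/h)$ represents it for general $h$. Hence

$$T_hq_x(0)=h^{-1/2}\kappa(x/h),\qquad\kappa(t)=\int_0^t\frac{K(s)}{\sqrt{t-s}}\,ds.$$

Test functions supported in $(0,\infty)$ show that $K+(-1)^\beta K^{(2\beta)}=0$. The characteristic roots are simple and none is purely imaginary. Since $K\in\mathbf L_2$, it is a linear combination of exponentially decaying terms $e^{\lambda s}$. Taking $z(s)=e^{-\alpha s}$ and letting $\alpha\downarrow0$ gives $\int K=1$.

In particular, $\kappa$ is bounded. For $t\ge1$,

$$\kappa(t)-t^{-1/2}=\int_0^{t/2}K(s)\big[(t-s)^{-1/2}-t^{-1/2}\big]ds+O(e^{-ct})=O(t^{-3/2}),$$

because the bracket is at most $Cst^{-3/2}$. So $\kappa^2(t)\le(1+t)^{-1}+C(1+t)^{-2}$ for all $t\ge0$, which is (11). △

**Proof of Theorem 1.** All estimates are uniform on $\mathcal U$, and Lemma 2(a) is used freely. The two bandwidths are $h_1\asymp n^{-1/(2\beta)}$ and $h_2\asymp n^{-1/(2\beta-1)}$. Put

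$$\xi=\widehat V_{\mu_1}-V,\qquad\zeta=\widehat V_{\mu_2}(0)-v,\qquad\eta=|\widehat V_{\mu_2}(0)|+\sqrt\pi/n-v.$$

By (9), both $\|\mathbf E\xi\|^2$ and $(\mathbf E\zeta)^2$ are $O(1/n)$. By (10) and Minkowski's inequality,

$$\big(\mathbf E\|T_{h_1}q_{X_1}\|^4\big)^{1/4}\le\sqrt{\log(1/h_1)}+C.\tag{12}$$

By (11), for every $t\in(0,1)$,

$$\mathbf E[T_{h_2}q_{X_1}(0)]^2\le\big(\log(1/h_2)+C\big)\sup_{[0,t]}g+C/t.\tag{13}$$

Now use the equicontinuity of $g$ at the origin and the bound $|\eta|\le|\zeta|+\sqrt\pi/n$. We obtain

$$\mathbf E\|\xi\|^2\le\Big(\frac1{2\beta}+o(1)\Big)\frac{\log n}n,\qquad\mathbf E\eta^2\le\Big(\frac{g(0)}{2\beta-1}+o(1)\Big)\frac{\log n}n.$$

Next, (8) and (9) give $|\langle T_{h_1}q_x,S\rangle|\le2\sqrt x\,\|T_{h_1}S\|_\infty\le C\sqrt x$, so $\mathbf E\langle\xi,S\rangle^2=O(1/n)$. By the Cauchy–Schwarz inequality, $\mathbf E\,\eta\langle\xi,S\rangle=O(\sqrt{\log n}/n)$. Therefore

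$$\mathbf E\|\xi-\eta S\|^2\le\big(v^2\sigma_\beta^2(F)+o(1)\big)\frac{\log n}n.\tag{14}$$

Truncation in (6) can only reduce the error, and $\widehat V_{\mu_1}/(v+\eta)-S=(\xi-\eta S)/(v+\eta)$. Since $\eta\ge\zeta$, outside the event $B=\{\zeta<-1/\log n\}$ we have

$$\|\widehat F-F\|\le\frac{\|\xi-\eta S\|}{v-1/\log n}.\tag{15}$$

It remains to discard $B$. Bernstein's inequality [12] states that an average of $n$ independent copies of $Z$, with $|Z-\mathbf EZ|\le D$, falls below $\mathbf EZ-t$ with probability at most $\exp\{-nt^2/(2\operatorname{Var}Z+2Dt/3)\}$. For $Z=T_{h_2}q_{X_1}(0)$, (11) and (13) give $D\le C\sqrt n$ and $\operatorname{Var}Z\le C\log n$. Hence $\mathbf P(B)\le\exp(-c\sqrt n/\log n)$ for large $n$.

We always have $\|\widehat F-F\|\le n\|\widehat V_{\mu_1}\|+\|S\|$. So (12) and the Cauchy–Schwarz inequality yield

$$\mathbf E\|\widehat F-F\|^2\mathbf 1_B\le Cn^2\log n\,\sqrt{\mathbf P(B)}=o(1/n).$$

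Together with (14) and (15), this proves the theorem. △

## 4. LOWER BOUND

Let $\beta\ge2$. Fix $F$ such that $S\in H^\beta$, $f>0$ on $[0,\infty)$, and $\int y^{3/2+\varepsilon}dF<M$. Then $f$ and $g$ are continuous and positive. Let $\mathcal N$ be the set of distribution functions that satisfy the moment condition in (4) and lie within a fixed positive $H^\beta$ distance of $F$.

Choose $b>1$ and a function $w\in C_c^\infty(0,b)$ with $0\le w\le g$ and $\bar w:=\int w>0$. Choose also a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Constants may depend on these choices. Put

$$\ell=\log n,\qquad\tau=\sqrt{\ell/n},\qquad h=(\ell^2/n)^{1/(2\beta-1)},\qquad W=\big\lfloor(n/\ell^2)^{1/(2\beta)}\big\rfloor,$$

and, with $\omega_k=\pi k/b$,

$$u_0(x)=\frac{\chi(x)}{\sqrt{x+h}},\qquad u_k(x)=w(x)\cos(\omega_kx-\pi/4),\quad1\le k\le W.$$

For $\theta\in[-\tau,\tau]^{W+1}$, define

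$$u=\sum_{k=0}^W\theta_ku_k,\qquad g_\theta=\frac{g+u}{\int(g+u)},\qquad S_\theta=\frac{V+Au}{v_\theta},\qquad v_\theta=v+Au(0).$$

All limits in this section are uniform in $\theta$.

**Lemma 4.** *As $n\to\infty$, we have $\|u\|_\infty\to0$, $v_\theta\to v$ and $\|S_\theta-S\|_{H^\beta}\to0$. For large $n$, the function $F_\theta=1-S_\theta$ belongs to $\mathcal N$ and has section density $g_\theta$.*

**Proof.** Since $\beta\ge2$, we have $\|u\|_\infty\le C\tau(h^{-1/2}+W)\to0$. Both $u$ and $Au$ vanish on $[b,\infty)$, so $\|Au\|_\infty\le2\sqrt b\,\|u\|_\infty\to0$ and $\|Au\|\to0$.

Direct differentiation gives $\|u_0^{(j)}\|\le Ch^{-j}$ for $1\le j\le\beta$. The functions $\cos(\omega_kx-\pi/4)$ are orthogonal on $[0,2b]$, and so are their derivatives of any given order. By Leibniz's rule,

$$\|(u-\theta_0u_0)^{(j)}\|\le C\tau W^{j+1/2},\qquad j\le\beta.$$

Since $A$ commutes with differentiation, Lemma 1 applied to $u_0^{(\beta-1)}$ and to $(u-\theta_0u_0)^{(\beta-1)}$ gives

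$$\|(Au)^{(\beta)}\|^2\le C\tau^2\big(h^{1-2\beta}+W^{2\beta}\big)\le C/\ell.$$

Thus $\|Au\|_{H^\beta}\to0$, and the stated limits follow.

By (3), $\|(Au)'\|_\infty\to0$. On $[0,b]$, both $-V'=vf$ and $g$ are bounded away from zero. Hence, for large $n$, $g_\theta$ is a positive density and $S_\theta$ decreases from $1$ to $0$. With $p=3/2+\varepsilon$,

$$\int y^p\,dF_\theta=\frac p{v_\theta}\int y^{p-1}(V+Au)\,dy\to\int y^p\,dF<M,$$

so $F_\theta\in\mathcal N$. Finally, $A$ maps both $g_\theta$ and the section density of $F_\theta$ to multiples of $S_\theta$. Since $A$ is injective and both functions integrate to one, they coincide. △

We need the scalar van Trees inequality in the following form [8], [13, Theorem 4]. Let $p_t$, $|t|\le\tau$, be positive densities that are continuously differentiable in $t$, with bounded score and Fisher information $I(t)$. Let $\psi$ be continuously differentiable, and give $t$ the prior density $\tau^{-1}\cos^2(\pi t/(2\tau))$. Then every estimator $\widetilde\psi$ based on $n$ independent observations from $p_t$ satisfies

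$$\mathbf E\big(\widetilde\psi-\psi(t)\big)^2\ge\frac{(\mathbf E\psi'(t))^2}{n\mathbf EI(t)+\pi^2/\tau^2}.\tag{16}$$

**Lemma 5.** *We have*

$$\liminf_{n\to\infty}\frac n{\log n}\inf_{\widetilde F}\sup_{G\in\mathcal N}R^n(\widetilde F,G)\ge\sigma_\beta^2(F).$$

**Proof.** Let the $\theta_k$ be independent, each with the above prior. Take the orthonormal basis $e_0=b^{-1/2}$, $e_k(y)=\sqrt{2/b}\cos\omega_ky$ of $\mathbf L_2(0,b)$, extended by zero. Put $s_k(\theta)=\langle S_\theta,e_k\rangle$, and let $\rho_k$ be the Bayes risk for estimating $s_k(\theta)$. By Lemma 4 and Bessel's inequality,

$$\inf_{\widetilde F}\sup_{G\in\mathcal N}R^n(\widetilde F,G)\ge\sum_{k\ge0}\rho_k.\tag{17}$$

The score for $\theta_j$ is $u_j/(g+u)$ minus its mean. So the Fisher information for $\theta_j$ is at most $(1+o(1))\int u_j^2/g$, uniformly in $j$. Apply (16) to $\theta_j$, conditionally on the other coordinates. For any $j\le W$ and any $k$, this gives

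$$n\rho_k\ge(1+o(1))\frac{\inf_\theta(\partial_js_k)^2}{\int u_j^2/g+\pi^2/\ell},\qquad\partial_js_k=\frac{\langle Au_j,e_k\rangle-s_k(\theta)Au_j(0)}{v_\theta}.\tag{18}$$

(The derivative is continuous, so it has constant sign whenever the infimum is positive.) We now choose $j$ according to $k$.

*For fixed $k$, take $j=0$.* With $\Lambda=\log(1/h)\sim\ell/(2\beta-1)$, we have

$$Au_0(0)=\int_0^1\frac{\chi(x)\,dx}{\sqrt{x(x+h)}}=\Lambda+O(1),\qquad\int\frac{u_0^2}g=(1+o(1))\frac\Lambda{g(0)}.$$

Also $\int Au_0=2\int\sqrt x\,u_0(x)\,dx\le2$, so $\langle Au_0,e_k\rangle=O(1)$. Since $s_k(\theta)\to\langle S,e_k\rangle$, inequality (18) yields

$$\liminf_{n\to\infty}\frac n\ell\rho_k\ge\frac{g(0)\langle S,e_k\rangle^2}{(2\beta-1)v^2}.\tag{19}$$

*For $\ell\le k\le W$, take $j=k$.* The limits in this step are uniform over these $k$. The Fresnel integral $\int_0^\infty e^{-is}s^{-1/2}ds=\sqrt\pi\,e^{-i\pi/4}$ shows that

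$$\int_0^x\frac{\cos\omega_k(x-s)}{\sqrt s}\,ds=\sqrt{\frac bk}\,\big(\cos(\omega_kx-\pi/4)+o(1)\big)$$

uniformly on the support of $w$, which is separated from the origin. Moreover, $\int w(x)\cos^2(\omega_kx-\pi/4)\,dx\to\bar w/2$. By Fubini's theorem and the inequality $w\le g$,

$$\langle Au_k,e_k\rangle=\sqrt{\frac2k}\Big(\frac{\bar w}2+o(1)\Big),\qquad\int\frac{u_k^2}g\le\frac{\bar w}2+o(1).$$

One integration by parts gives $Au_k(0)=O(1/k)$, and the $s_k(\theta)$ are uniformly bounded. So (18) yields

$$n\rho_k\ge(1+o(1))\frac{\bar w}{v^2k}.\tag{20}$$

Now sum (19) over $k\le k_0$ and (20) over $\ell\le k\le W$, using $\sum_{\ell\le k\le W}1/k\sim\ell/(2\beta)$. Then let $k_0\to\infty$. By (17) and Parseval's identity, the lower limit in the lemma is at least

$$\frac1{v^2}\left(\frac{g(0)}{2\beta-1}\int_0^bS^2+\frac{\bar w}{2\beta}\right).$$

Since $g$ is a continuous probability density, we can let $b\to\infty$ and $\bar w\to1$. △

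**Proof of Theorem 2.** Call $F\in U_\varepsilon$ *inner* if both inequalities in (4) are strict and $f$ is bounded away from zero on bounded intervals. Inner points exist. Indeed, take a member of $U_\varepsilon$ at distance less than $\varepsilon$ from $F_0$, and mix it with a small proportion of an exponential law of sufficiently small mean. Mixing an arbitrary member of $U_\varepsilon$ with an inner point gives an inner point, so inner points are dense in $U_\varepsilon$.

By (3) and Markov's inequality, all the sets $U_\varepsilon$ lie in the set described in Lemma 2(c), with one value of $L$. So does $F_0$, which is a limit of their members. Thus $\sigma_\beta^2$ is continuous on $U_\varepsilon$, and $\sup_{U_\varepsilon}\sigma_\beta^2\to\sigma_\beta^2(F_0)$ as $\varepsilon\to0$.

At each inner point, Lemma 5 applies with some $\mathcal N\subset U_\varepsilon$. By density and continuity,

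$$\liminf_{n\to\infty}r_n(\varepsilon)\ge\sup_{U_\varepsilon}\sigma_\beta^2.$$

Theorem 1 gives the matching upper bound for $\widehat F$, and hence for $r_n(\varepsilon)$. △

## APPENDIX

**Proof of Theorem 3.** Here $U_\varepsilon$ is defined by the $H^1$ distance. It contains an inner point $F_*$ with $1-F_*\in H^2$. To obtain one, take any inner point and convolve its density with a smooth probability density supported in a short interval $[0,t]$. Both inequalities in (4) remain strict. Then mix in a small proportion of an exponential law to restore positivity.

The function $p(y)=y^{-1/2}/\log(e/y)$ on $(0,1)$ is square integrable, but $\int_0^1p(y)y^{-1/2}dy=\infty$. Approximate it monotonically from below by nonnegative functions in $C_c^\infty(0,1)$, and normalize them. This gives probability densities $p_j$, with distribution functions $P_j$, such that

$$\sup_j\|p_j\|<\infty,\qquad Ap_j(0)\to\infty.$$

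For a small $\delta>0$ independent of $j$, all the mixtures $G_j=(1-\delta)F_*+\delta P_j$ are inner points of $U_\varepsilon$, and $1-G_j\in H^2$. By (3), a sufficiently small $H^2$ ball around $G_j$ lies in the $H^1$ ball of radius $\varepsilon$ around $F_0$. We may therefore apply Lemma 5 at $G_j$ with smoothness $2$. Writing $m_*=\int\sqrt y\,dF_*$, we get, for every $j$,

$$\liminf_{n\to\infty}r_n(\varepsilon)\ge\sigma_2^2(G_j)\ge\frac{2\delta(1-\delta)^3}{3\pi^2}\,m_*\|1-F_*\|^2\,Ap_j(0).$$

The right-hand side tends to infinity with $j$. △

## REFERENCES

1. Wicksell, S.D., The Corpuscle Problem: A Mathematical Study of a Biometric Problem, *Biometrika*, 1925, vol. 17, no. 1/2, pp. 84–99.
2. Groeneboom, P. and Jongbloed, G., Isotonic Estimation and Rates of Convergence in Wicksell's Problem, *Ann. Statist.*, 1995, vol. 23, no. 5, pp. 1518–1542.
3. Golubev, G.K. and Levit, B.Y., Asymptotically Efficient Estimation in the Wicksell Problem, *Ann. Statist.*, 1998, vol. 26, no. 6, pp. 2407–2419.
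4. Gili, F., Jongbloed, G., and van der Vaart, A., Adaptive and Efficient Isotonic Estimation in Wicksell's Problem, arXiv:2310.05463, 2023.
5. Golubev, G.K. and Enikeeva, F.N., Asymptotically Efficient Smoothing in the Wicksell Problem under Squared Losses, *Probl. Inf. Transm.*, 2001, vol. 37, no. 1, pp. 24–45.
6. Golubev, G.K. and Enikeeva, F.N., On the Minimax Estimation Problem of a Fractional Derivative, *Theory Probab. Appl.*, 2002, vol. 46, no. 4, pp. 619–635.
7. Adams, R.A. and Fournier, J.J.F., *Sobolev Spaces*, Amsterdam: Academic Press, 2003, 2nd ed.
8. Gill, R.D. and Levit, B.Y., Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound, *Bernoulli*, 1995, vol. 1, no. 1/2, pp. 59–79.
9. Belitser, E.N. and Levit, B.Y., On Minimax Filtering over Ellipsoids, *Math. Methods Statist.*, 1995, vol. 4, no. 3, pp. 259–273.
10. Wahba, G., *Spline Models for Observational Data*, Philadelphia: SIAM, 1990.
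11. Samko, S.G., Kilbas, A.A., and Marichev, O.I., *Fractional Integrals and Derivatives: Theory and Applications*, Yverdon: Gordon and Breach, 1993.
12. Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities*, Oxford: Oxford Univ. Press, 2013.
13. Gassiat, E. and Stoltz, G., The van Trees Inequality in the Spirit of Hájek and Le Cam, arXiv:2402.06431, 2024.
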